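# Stencil Gradient Play for Minimax Optimal Learning of Nash Equilibria in Decision-Dependent Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a decision-dependent game, each agent's data responds to the joint action through an unknown function. The existing kernel method fits this function by regression, and its guaranteed rate for strongly monotone games is never faster than $T^{-1/2}$. We determine the optimal rate for every smooth kernel, and more generally for every smooth convex symmetric model of the response. It is the square of the largest slope that a function in the model can have while its values stay below $T^{-1/2}$. Our algorithm, Stencil Gradient Play (`SGP`), attains this rate even when the losses are unknown members of a reproducing kernel Hilbert space (RKHS) and only their values are observed. We then show that the kernel of the response is almost unnecessary. A single model-free version of `SGP` is optimal for all translation-invariant models at once, up to a logarithmic loss that is unavoidable at finite smoothness. Without translation invariance, the loss can be polynomial. Finally, on typical Matérn games the model-free algorithm is polynomially faster than the minimax rate, with an optimal exponent that improves with the dimension.

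## 1 Introduction

When several firms set prices or deploy predictors, the population reacts to all of them. Narang et al. (2023) formalized this as a decision-dependent game, building on performative prediction (Perdomo et al., 2020). They learned the Nash equilibrium at the rate $1/T$ when the reaction is linear.

Zhu, Fang and Yang (2023), henceforth ZFY, allowed a nonlinear reaction described by a known RKHS. Their algorithm `OPGD` draws joint actions from a fixed distribution, runs online kernel regression, and differentiates the fitted function. With source exponent $\beta$ and embedding exponent $\alpha$, its mean squared error is $\mathcal O(T^{-(\beta-\alpha)/(\beta-\alpha+2)})$. Under bandit feedback, the bound acquires a second nonparametric term for learning the losses.

No lower bounds accompany these results, and three basic questions remain. What is the best rate for a given kernel? Do the agents need gradients of their losses? Do they need to know the kernel at all? This paper answers these questions.

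### 1.1 Major Contributions

First, we identify the minimax rate for every smooth model (Theorem 4.2). It is $\omega(T^{-1/2})^2$, where $\omega(\delta)$ is the largest slope of a function in the model that is bounded by $\delta$. Under the assumptions of ZFY, our upper bound is $T^{-(\beta-\alpha)/\beta}$ and does not saturate. For a smooth stationary kernel, the rate is $T^{-1}\,\mathbb E\max_{t\le T}\|\xi_t\|^2$ up to an additive $T^{-1}\log^2T$, where the $\xi_t$ are drawn from the spectral measure (Theorem 4.5).

Second, we show that the first-order oracle is unnecessary. If the losses lie in an RKHS with bounded, Lipschitz features, bandit feedback adds only $\mathcal O(1/T)$ to the error. No source condition on the losses is required.

Third, we give one algorithm that competes with every translation-invariant model (Theorem 4.6). The spectrum may be anisotropic, lacunary or singular, and the model need not be a Hilbert ball. Each agent experiments only with its own action. At finite smoothness, knowing the model is worth exactly a factor $\log T$ in sample size. For nonstationary kernels it can be worth a power of $T$ (Theorem 4.9).

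Fourth, we show that the worst case is atypical (Theorem 4.10). For a Matérn response of smoothness $\nu>2$ in dimension $d$, the exponents of $1/T$ compare as follows.

| | Exponent | Limit as $d\to\infty$ |
|---|---|---|
| Guarantee of `OPGD` with a Sobolev kernel | below $\frac{\nu-1}{\nu+d+1}$ | $0$ |
| Optimal, worst case | $1-\frac1\nu$ | $1-\frac1\nu$ |
| Optimal, averaged over linear costs | $1-\frac1{\nu+d/2}$ | $1$ |

### 1.2 Related Work

**Performative prediction.** Miller et al. (2021) and Izzo et al. (2021) estimate parametric distribution maps. Z. Zhang et al. (2026) prove asymptotic efficiency for equilibria defined through a parametric plug-in model. ZFY is the closest nonparametric work, and we adopt its game and feedback models.

**Learning in continuous games.** Payoff-based play in smooth strongly monotone games attains $T^{-1/2}$ (Drusvyatskiy et al., 2022, improving on Bravo et al., 2018). For one agent and a known Hölder exponent $\nu\ge2$, the optimal rate is $T^{-1+1/\nu}$ (Polyak and Tsybakov, 1990; Akhavan et al., 2020). Its dependence on dimension was recently settled by Loginov et al. (2026) and H. Zhang et al. (2026). Our worst-case Matérn exponent agrees with this classical one. Those results concern the Hölder scale, whereas ours cover arbitrary models in fixed dimension.

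**Learning with kernels and convex models.** The duality between moduli of continuity and linear estimators goes back to Stechkin (1967) and Donoho (1994). Its use in experimental design follows Elfving (1952); see Mutný and Krause (2022) for RKHSs. Our bandwidth rule combines the comparisons of Lepski (1990) with the backtracking walk of Feige et al. (1994). The logarithmic lower bound follows the method of Brown and Low (1996), and the typical-case analysis is in the spirit of Lepski et al. (1997). Learned control variates appear in Grathwohl et al. (2018). We fit ours with the online update analyzed by Cesa-Bianchi et al. (1996).

**Notation.** We write $e_a$ and $\partial_a$ for the $a$-th coordinate vector and partial derivative. The supremum norm on a set $\mathcal U$ is $\|\cdot\|_{\mathcal U}$, and $\|\mu\|$ is the total variation of a signed measure. For a random vector, $\|Y\|_2=(\mathbb E\|Y\|^2)^{1/2}$. Constants hidden by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the parameters $d,p,\tau,L,G,B,\sigma,r_0,r_1,\rho$ introduced below, and on explicitly fixed exponents. They do not otherwise depend on the model.

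## 2 Preliminaries and Problem Formulation

Agent $i\in[n]$ chooses $x_i$ in a compact convex set $\mathcal X_i$. The product $\mathcal X\subset\mathbb R^d$ has diameter $r_1$ and contains a ball $\mathbb B(x^\circ,r_0)$. Experiments are allowed in a compact convex set $\mathcal U\supseteq\mathcal X$. The setting of ZFY is $\mathcal U=\mathcal X$.

In each round a joint action $u\in\mathcal U$ is played. Agent $i$ observes
$$z_i=f_i(u)+\epsilon_i\in\mathbb R^p$$
and its loss $\ell_i(u,z_i)$. The noise is drawn afresh from a fixed unknown law with $\mathbb E\epsilon_i=0$ and $\mathbb E\|\epsilon_i\|^2\le\sigma^2$. We call $f_i$ the *response*. Agent $i$ minimizes $\mathcal L_i(x)=\mathbb E\,\ell_i(x,f_i(x)+\epsilon_i)$ over $x_i$, and we set $H=(\nabla_i\mathcal L_i)_{i\in[n]}$.

**Assumption 2.1. (Game).** The losses are $C^1$. For $x\in\mathcal X$ and each coordinate $a$ owned by agent $i$, with $z_i=f_i(x)+\epsilon_i$,
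$$H_a(x)=\mathbb E\big[\partial_a\ell_i(x,z_i)+\partial_af_i(x)^\top\nabla_z\ell_i(x,z_i)\big],\qquad \mathbb E\|\nabla_{x_i,z}\ell_i(x,z_i)\|^2\le G^2.\tag{2.1}$$
The map $H$ is $\tau$-strongly monotone and $L$-Lipschitz on $\mathcal X$.

These conditions follow from Assumptions 4.1–4.4 and equation (2.7) of ZFY. Enlarging constants, we take $L>\tau>0$, $\sigma>0$ and $G\ge2Lr_1$. The unique Nash equilibrium satisfies $x^*=\operatorname{proj}_{\mathcal X}(x^*-\eta H(x^*))$ for all $\eta>0$.

**Assumption 2.2. (Feedback).** We have $\ell_i=\ell_i^0+g_i$, where $\ell_i^0$ is known. The function $g_i$ lies in a known RKHS $\mathcal B$ of $C^1$ functions on $\mathcal U\times\mathbb R^p$, and $\|g_i\|_{\mathcal B}\le B$. The kernel satisfies $R(w,w)\le B^2$, and $\|\nabla g\|_\infty\le B\|g\|_{\mathcal B}$ for all $g\in\mathcal B$.

The first-order setting of ZFY is $\mathcal B=\{0\}$. Their bandit feedback setting is $\ell_i^0=0$.

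**Definition 2.3. (Model).** A *model* is a compact, convex, symmetric set $\mathcal F\subset C^1(\mathcal U)$ whose members satisfy $|f|\le B$ and $\|\nabla f\|\le B$.

- It is *smooth* if the gradients of its members are $B$-Lipschitz on $\mathcal X$.
- It is *stationary* if it is the restriction to $\mathcal U$ of a convex symmetric set $\bar{\mathcal F}$ of functions on $\mathbb R^d$ that is closed under translations and pointwise limits.

Examples include RKHS balls of sufficiently differentiable kernels, Hölder and Besov balls, and their intersections.

Let $\mathcal G(\mathcal F)$ be the set of games that satisfy Assumptions 2.1 and 2.2 and have every coordinate of every $f_i$ in $\mathcal F$. The minimax risk is
$$\mathcal R_T(\mathcal F)=\inf\ \sup_{\mathcal G(\mathcal F)}\ \mathbb E\|\hat x_T-x^*\|^2 .$$
The infimum is over all algorithms that play $T$ rounds. They may be sequential, randomized and centralized, and they may know $\mathcal F$.

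Our results on stationary models use room to experiment.

**Assumption 2.4. (Margin).** For some $\rho>0$, we have $x+te_a\in\mathcal U$ whenever $x\in\mathcal X$, $a\in[d]$ and $|t|\le\rho$.

If play must remain feasible and the equilibrium is known to be at distance more than $\rho$ from the boundary, we can shrink $\mathcal X$ to meet this assumption.

### 2.1 A Look at the Difficulty: What Must Be Learned?

By (2.1), an agent needs only the slope of the response at the current action. Global regression spends most of its samples on other information. On the other hand, no experiment can reliably detect a response of amplitude below $T^{-1/2}$, although its slope moves the equilibrium. This suggests the following quantity.

**Definition 2.5. (Slope modulus).**
$$\omega(\delta)=\sup\{|\partial_af(x)|:\ f\in\mathcal F,\ \|f\|_{\mathcal U}\le\delta,\ x\in\mathcal X,\ a\in[d]\}.$$

The function $\omega$ is nondecreasing. Scaling $f$ shows that
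$$\omega(\lambda\delta)\le\lambda\,\omega(\delta)\qquad\text{for }\lambda\ge1.\tag{2.2}$$

## 3 The `SGP` Algorithm

### 3.1 Bi-Level Formulation

Set $\eta=\tau/L^2$, $q_0=(1-\tau^2/L^2)^{1/2}$ and $q=(1+q_0)/2$. Starting from $x^0=x^\circ$, epoch $k$ estimates $H(x^k)$ and updates
$$x^{k+1}=\operatorname{proj}_{\mathcal X}(x^k-\eta\widehat H^k).$$
The epoch has budget $m=m_k=\lceil3q^{-k}\rceil$ and lasts a fixed multiple of $m$ rounds. The output $\hat x_T$ is the latest iterate after $T$ rounds.

Within an epoch, put
$$x=(1-m^{-1/2})x^k+m^{-1/2}x^\circ,\qquad r=r_0m^{-1/2},$$
so that $\mathbb B(x,r)\subset\mathcal X$. The coordinates are treated in turn. Below, $a$ is the current coordinate and $i$ is its owner.

### 3.2 Learning in the Bandit Feedback Setting

A *probe* draws a uniform sign $\varsigma$, plays $x+\varsigma re_a$, and records $w=(x+\varsigma re_a,z_i)$ and $\ell_i(w)$. The agent performs three steps, each with fresh samples.

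(i) (Surrogate update). From $m$ probes, and starting at $g^0=0$, compute
$$g^t=g^{t-1}+B^{-2}\big(\ell_i-\ell_i^0-g^{t-1}\big)(w_t)\,R(w_t,\cdot).$$
Set $\hat\ell=\ell_i^0+m^{-1}\sum_{t=0}^{m-1}g^t$.

(ii) (Sampling). For $t\in[m]$, play a uniform point $u_t$ of the segment $[x-re_a,x+re_a]$ and observe $z_t$. Also make a new probe $(\varsigma_t,w_t')$.

(iii) (Slope estimation). Obtain estimates $W_t\in\mathbb R^p$ of $\partial_af_i(u_t)$ by Section 3.3 or Section 3.4.

The gradient estimate is
$$\widehat H_a=\frac1m\sum_{t=1}^m\Big[\partial_a\hat\ell(u_t,z_t)+W_t^\top\nabla_z\hat\ell(u_t,z_t)+\frac{\varsigma_t}{r}(\ell_i-\hat\ell)(w_t')\Big].\tag{3.1}$$
The gradient of $\hat\ell$ need not converge to that of $\ell_i$, because the last term of (3.1) cancels the resulting bias. With a first-order oracle, $\hat\ell=\ell_i$ and this term vanishes.

### 3.3 Learning with a Known Model

A *stencil* is a signed measure that estimates a slope from function values.

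**Lemma 3.1. (Optimal stencil).** For $u\in\mathcal X$, $a\in[d]$ and $\delta>0$, there is a signed measure $\mu$ on $\mathcal U$ with
$$\sup_{f\in\mathcal F}\Big|\partial_af(u)-\int f\,d\mu\Big|+\delta\|\mu\|\le\omega(\delta).$$

Minimizing the left side is a convex problem that involves no data.

Take $\delta=m^{-1/2}$. By compactness of $\mathcal F$, there is a finite net of $\mathcal X$ such that rounding to it changes $\partial_af$ by at most $\delta$ for every $f\in\mathcal F$. Let $\mu$ be the stencil at the rounding of $u_t$. Play $v\sim|\mu|/\|\mu\|$, observe $z_i$, and set
$$W_t=\|\mu\|\,\frac{d\mu}{d|\mu|}(v)\,z_i .$$
If $\mu=0$, set $W_t=0$.

### 3.4 Learning without a Model

Write $\arcsin y=\sum_{k\ge0}\gamma_ky^{2k+1}$, where $\gamma_k>0$ and $\sum_k\gamma_k=\pi/2$. With $N=\lceil\log_2m\rceil$, the central difference of order $2N$ is
$$D_h=\frac1h\sum_{k=0}^{N-1}(-1)^k\gamma_kA_h^{2k+1},\qquad A_hf(x)=\frac{f(x+he_a)-f(x-he_a)}2.\tag{3.2}$$
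It has at most $2N$ nodes, all within distance $2Nh$ of $x$. Its weights have absolute sum at most $2/h$, whatever the order.

To *measure* a stencil $\sum_lc_lf(v_l)$ with budget $\bar m$, play each $v_l$ exactly $\lceil\bar m|c_l|/\|c\|_1\rceil$ times and substitute the sample means. The result is unbiased and has variance at most $\sigma^2\|c\|_1^2/\bar m$.

Let $f$ be one coordinate of $f_i$. For levels $0\le j\le N$, define
$$\delta=\sqrt{N/m},\qquad h_j=\frac{2^{-j}\rho}{2N},\qquad \theta_j=\frac{3\sigma\delta}{h_j}.$$
For $j\ge1$, let $\Delta_j=(D_{h_j}-D_{h_{j-1}})f(x)$. A measurement of $\Delta_j$ with budget $m/N$ has variance at most $\theta_j^2$.

**The walk.** Start at level $j=N$ with a counter equal to zero. Repeat the following $3N$ times, stopping early if $j=0$.

1. Measure $\Delta_j$ with budget $m/N$. Call the result an *alarm* if its absolute value exceeds $7\theta_j$.
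2. After an alarm, increase the counter by one.
3. Otherwise, decrease the counter by one if it is positive, and decrease $j$ by one if it is zero.

At the final level $\hat\jmath$, measure $D_{h_{\hat\jmath}}f(x)$ with budget $m$ and return the result.

Running the walk for each coordinate of $f_i$ gives $W\in\mathbb R^p$, and we set $W_t=W$ for all $t$. This takes $\mathcal O(m+N^2)=\mathcal O(m)$ rounds. In the resulting *model-free* `SGP`, every experiment is unilateral.

## 4 Theoretical Results

We begin with a reduction to gradient estimation.

**Lemma 4.1. (General convergence guarantee).** Let $\kappa=(1-q_0)/(2\eta)$. Suppose that every epoch completed by round $T$ satisfies
$$\|\widehat H^k-H(x^k)\|_2\le\sqrt{T/m_k}\;\varepsilon+\kappa\|x^k-x^*\|_2 .$$
Then $\|\hat x_T-x^*\|_2\lesssim\varepsilon+1/T$.

### 4.1 The Minimax Rate for Every Model

**Theorem 4.2. (Minimax rate).** For every model $\mathcal F$ and every $T\ge1$, `SGP` with the stencils of Section 3.3 satisfies
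$$\sup_{\mathcal G(\mathcal F)}\mathbb E\|\hat x_T-x^*\|^2\lesssim\omega(T^{-1/2})^2+T^{-1}.$$
If $\mathcal F$ is smooth, then $\mathcal R_T(\mathcal F)\gtrsim\omega(T^{-1/2})^2$, even when the losses are known and the noise is Gaussian.

If some member of $\mathcal F$ is nonconstant on $\mathcal X$, then $\omega(T^{-1/2})^2\ge\omega(1)^2/T$ with $\omega(1)>0$, so the two bounds have the same order in $T$. The theorem needs no margin and allows equilibria on the boundary.

*Sketch of the Proof.* Lemma 3.1 controls the error in the slope. The next lemma shows that everything else, including the unknown loss, is estimated at the parametric rate.

**Lemma 4.3. (Cost of bandit feedback).** Let $\widetilde H_a$ be (3.1) with $W_t$ replaced by $\partial_af_i(u_t)$. Then $\|\widetilde H_a-H_a(x^k)\|_2\lesssim m^{-1/2}$.

The reason is that the surrogate has mean squared residual $\mathcal O(1/m)$, which offsets the factor $r^{-2}\asymp m$ in the variance. The lower bound compares a nearly extremal response with the zero response. Appendix A.2 gives the details. □

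We now specialize to the setting of ZFY. Let $(\mu_j,\phi_j)$ be the Mercer system of their kernel with respect to a probability measure on $\mathcal X$. The power space $\mathcal H^\beta$ has norm $\|\sum_j c_j\phi_j\|_\beta^2=\sum_j c_j^2\mu_j^{-\beta}$.

**Corollary 4.4. (Power spaces).** Suppose that $\mathcal H^\alpha$ embeds boundedly in $C^1(\mathcal X)$, and that the coordinates of the responses lie in a fixed ball of $\mathcal H^\beta$ with $\beta>\alpha$. Then, under either type of feedback,
$$\mathbb E\|\hat x_T-x^*\|^2=\mathcal O(T^{-(\beta-\alpha)/\beta}).$$
For $\beta\ge2\alpha$, no larger exponent holds for all such kernels.

*Proof.* The ball is compact in $\mathcal H^\alpha$, so it is a model. Hölder's inequality gives $\|f\|_\alpha\le\|f\|_0^{1-\alpha/\beta}\|f\|_\beta^{\alpha/\beta}$. Hence $\omega(\delta)=\mathcal O(\delta^{1-\alpha/\beta})$.

For sharpness, take $K(x,y)=\sum_{k\ge1}(2^kk)^{-2/\alpha}\cos(2^k(x-y))$ on $[0,2\pi]$ with the uniform measure. By Cauchy–Schwarz, $\mathcal H^\alpha\subset C^1$, and $\mathcal H^\beta\subset C^2$ when $\beta\ge2\alpha$. The functions $(2^kk)^{-\beta/\alpha}\sin(2^kx)$ have bounded $\beta$-norm. They show that $\omega(\delta)$ is at least of order $\delta^{1-\alpha/\beta}/\log(1/\delta)$. □

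For stationary kernels, the modulus can be read off the spectrum.

**Theorem 4.5. (Spectral formula).** Let $K(x,y)=\mathbb E\cos\langle\xi,x-y\rangle$ with $\mathbb E\|\xi\|^2<\infty$, and let $\mathcal F$ be the unit ball of its RKHS. Put $M_T=\mathbb E\max_{t\le T}\|\xi_t\|^2$ for independent copies $\xi_t$ of $\xi$. Under Assumption 2.4, for $T\ge3$,
$$\frac{M_T}T\lesssim\omega(T^{-1/2})^2\lesssim\frac{M_T+\log^2T}T .$$

This model is smooth, for a suitable $B$, when $\mathbb E\|\xi\|^4<\infty$. The Matérn kernel has $\mathbb P(\|\xi\|>y)\asymp y^{-2\nu}$ for $y\ge1$, so $\mathcal R_T\asymp T^{-1+1/\nu}$ for $\nu>2$. For the Gaussian kernel, $\mathcal R_T$ lies between the orders $T^{-1}\log T$ and $T^{-1}\log^2T$.

### 4.2 Convergence Rate without a Model

Write $\delta_T=\sqrt{\log T/T}$.

**Theorem 4.6. (One algorithm for all stationary models).** Under Assumption 2.4, model-free `SGP` satisfies
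$$\sup_{\mathcal G(\mathcal F)}\mathbb E\|\hat x_T-x^*\|^2\lesssim\omega(\delta_T)^2+\frac{\log^2T}T$$
simultaneously for every stationary model $\mathcal F$ and every $T\ge3$.

For a smooth model, the first term is the minimax risk with about $T/\log T$ samples.

*Sketch of the Proof.* The main step shows that central differences at a suitable bandwidth compete with the optimal stencil of any stationary model.

Fix an even Schwartz function $\varphi$ whose Fourier transform equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. Define
$$S_hf(x)=\int f(x-hte_a)\varphi(t)\,dt,\qquad Q(h)=\sup_{f\in\bar{\mathcal F}}\|f-S_hf\|_\infty .$$

**Lemma 4.7. (Structure of stationary models).** For every $h>0$ and $f\in\bar{\mathcal F}$:

(a) $Q(h)\lesssim h$ and $Q(h)/h\lesssim\omega(Q(h))$;

(b) $\|D_hf-\partial_af\|_\infty\lesssim\omega(Q(h))+4^{-N}$;

(c) $\|(D_h-D_{2h})f\|_\infty\le3Q(2h)/h+\mathcal O(4^{-N})$.

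The walk finds such a bandwidth from the data.

**Lemma 4.8. (Error of the walk).** Suppose that $|\Delta_j|\le\theta_j$ for all $j^*<j\le N$. Put $b=\max_{j^*\le j\le N}|D_{h_j}f(x)-\partial_af(x)|$. Then the output $W$ of the walk satisfies
$$\|W-\partial_af(x)\|_2\lesssim b+\theta_{j^*}\mathbf 1\{j^*\ge1\}+N/\sqrt m .$$

Appendix A.4 combines the two lemmas. □

Neither the logarithm in $\delta_T$ nor stationarity can be removed.

**Theorem 4.9. (The value of the model).**

(a) Let $\mathcal F$ be smooth, $\vartheta\in(0,1)$, and $T$ large enough in terms of $\vartheta$ and the fixed parameters. An algorithm with risk at most $T^{-\vartheta}\omega(\delta_T)^2$ on $\mathcal G(\{0\})$ has risk $\gtrsim\vartheta\,\omega(\delta_T)^2$ on $\mathcal G(\mathcal F)$.

(b) For all large $T$, there are finitely many smooth RKHS balls $\mathcal F_k$ with $\mathcal R_T(\mathcal F_k)\lesssim T^{-(d+2)/(d+4)}$, such that every algorithm that is not told $k$ has risk $\gtrsim T^{-1/2}$ on some $\mathcal G(\mathcal F_k)$.

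Say that $\mathcal F$ has *finite smoothness* if $\omega(\delta)\ge\delta^{1-c}$ for some $c>0$ and all small $\delta$. For such a model, part (a) applies to every algorithm with risk $T^{-1+o(1)}$ on the zero response. Theorem 4.6 is therefore sharp, including the logarithm, for every smooth stationary model of finite smoothness.

### 4.3 Convergence Rate in Typical Games

Given a game and $c\in\mathbb R^d$, subtract $\langle c_i,x_i\rangle$ from the known part of each loss. This change of marginal costs replaces $H$ by $H-c$. The *typical risk* is $\mathbb E\|\hat x_T-x^*(c)\|^2$ with $c$ uniform on $H(\operatorname{int}\mathcal X)$, the set of costs that give an interior equilibrium. The responses remain arbitrary.

**Theorem 4.10. (Typical games).** Let $\nu>2$ and $s=\nu+d/2$. Let $\mathcal F$ be the unit ball of the Matérn space $W^{s,2}(\mathbb R^d)$, and suppose that Assumption 2.4 holds. On every game in $\mathcal G(\mathcal F)$, model-free `SGP` has typical risk
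$$\lesssim(\log T/T)^{1-1/s}.$$
For large $T$, every algorithm has typical risk $\gtrsim T^{-1+1/s}$ on some game in $\mathcal G(\mathcal F)$.

A function of bounded RKHS norm can attain its worst-case roughness only on a small set. The walk chooses its bandwidth locally, so it benefits whenever the equilibrium lies elsewhere.

## 5 Conclusion and Discussion

The slope modulus determines how fast Nash equilibria can be learned in strongly monotone decision-dependent games. Attaining this rate requires neither a global estimate of the response nor gradients of the losses. For stationary models, it requires the kernel only up to logarithmic factors.

Our constants depend on the dimension and the condition number. The lower bounds assume Lipschitz gradients, and the model-free guarantees use a margin. As in ZFY, we measure the error of the iterates and do not charge for experiments.

## References

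Akhavan, A., Pontil, M. and Tsybakov, A. B. (2020). Exploiting higher order smoothness in derivative-free optimization and continuous bandits. *NeurIPS*.

Bravo, M., Leslie, D. and Mertikopoulos, P. (2018). Bandit learning in concave $N$-person games. *NeurIPS*.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, **24**.

Cesa-Bianchi, N., Long, P. M. and Warmuth, M. K. (1996). Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Transactions on Neural Networks*, **7**.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics*, **22**.

Drusvyatskiy, D., Fazel, M. and Ratliff, L. J. (2022). Improved rates for derivative free gradient play in strongly monotone games. *CDC*.

Elfving, G. (1952). Optimum allocation in linear regression theory. *Annals of Mathematical Statistics*, **23**.

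Feige, U., Raghavan, P., Peleg, D. and Upfal, E. (1994). Computing with noisy information. *SIAM Journal on Computing*, **23**.

Grathwohl, W., Choi, D., Wu, Y., Roeder, G. and Duvenaud, D. (2018). Backpropagation through the void. *ICLR*.

Izzo, Z., Ying, L. and Zou, J. (2021). How to learn when data reacts to your model: performative gradient descent. *ICML*.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, **35**.

Lepski, O. V., Mammen, E. and Spokoiny, V. G. (1997). Optimal spatial adaptation to inhomogeneous smoothness. *Annals of Statistics*, **25**.

Loginov, T., Dvinskikh, D., Tupitsa, N., Osmanov, O., Dorn, Y. and Gasnikov, A. (2026). Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517.

Miller, J. P., Perdomo, J. C. and Zrnic, T. (2021). Outside the echo chamber: optimizing the performative risk. *ICML*.

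Mutný, M. and Krause, A. (2022). Experimental design for linear functionals in reproducing kernel Hilbert spaces. *NeurIPS*.

Narang, A., Faulkner, E., Drusvyatskiy, D., Fazel, M. and Ratliff, L. J. (2023). Multiplayer performative prediction: learning in decision-dependent games. *JMLR*, **24**.

Perdomo, J., Zrnic, T., Mendler-Dünner, C. and Hardt, M. (2020). Performative prediction. *ICML*.

Polyak, B. T. and Tsybakov, A. B. (1990). Optimal order of accuracy of search algorithms in stochastic optimization. *Problems of Information Transmission*, **26**.

Stechkin, S. B. (1967). Best approximation of linear operators. *Mathematical Notes*, **1**.

Zhang, H., Wu, W., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H. and Lin, Z. (2026). Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276.

Zhang, Z., Hou, X. and Zhang, L. (2026). Unified inference framework for single and multi-player performative prediction: method and asymptotic optimality. arXiv:2602.03049.

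Zhu, Z., Fang, E. X. and Yang, Z. (2023). Online performative gradient descent for learning Nash equilibria in decision-dependent games. *NeurIPS*. Numbering refers to the extended version.

## A Proofs of Main Theorems

### A.1 Two Hard Games

All lower bounds use one construction. Fix $y\in\mathcal X$ and a coordinate $a$ with owner $i$. Set $\lambda=(L+\tau)/2$ and $\zeta=\min\{Lr_1,(L-\tau)/(2B)\}$. Give the agents the known losses
$$\ell_j(x,z_j)=\tfrac\lambda2\|x_j-y_j\|^2+\zeta\,z_{i,1}\mathbf 1\{j=i\}.\tag{A.1}$$
Let $z_{i,1}=f(u)+\mathcal N(0,\sigma^2)$, and let all other data coordinates vanish.

Then $H(x)=\lambda(x-y)+\zeta P_i\nabla f(x)$, where $P_i$ projects onto the coordinates of agent $i$. If $f$ belongs to a smooth model $\mathcal F$, the second term is $(L-\tau)/2$-Lipschitz. The moment bound in (2.1) holds because $G\ge2Lr_1$. The game therefore lies in $\mathcal G(\mathcal F)$.

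Let $\mathbb P_f$ be the law of the transcript and $x_f^*$ the equilibrium, so that $x_0^*=y$. If $u_1,\dots,u_T$ are the actions played, the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_f)=\frac1{2\sigma^2}\sum_{t\le T}\mathbb E_0f(u_t)^2,\qquad \mathrm{KL}(\mathbb P_f\|\mathbb P_0)=\frac1{2\sigma^2}\sum_{t\le T}\mathbb E_ff(u_t)^2.\tag{A.2}$$
Put $\Gamma=\|x_f^*-y\|$ and $\mathcal A=\{\|\hat x_T-y\|\ge\Gamma/2\}$. The Bretagnolle–Huber inequality states that $\mathbb P_0(\mathcal A)+\mathbb P_f(\mathcal A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_f)}$. Hence one of the two games has risk at least
$$\tfrac1{16}\Gamma^2e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_f)}.\tag{A.3}$$

**Lemma A.1.** Let $\mathcal F$ be smooth, $f\in\mathcal F$, $\bar x\in\mathcal X$ and $v=|\partial_af(\bar x)|$. Some $y$ on the segment $[\bar x,x^\circ]$ gives $\Gamma\gtrsim v$.

*Proof.* Take $y=(1-t)\bar x+tx^\circ$ with $t=\min\{1,v/(2Br_1)\}$. Since $v\le B$, we have $t\gtrsim v$. Moreover, $|\partial_af(y)|\ge v/2$ and $\mathbb B(y,tr_0)\subset\mathcal X$.

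If $\Gamma\ge tr_0$, we are done. Otherwise $x_f^*$ is interior, so $H(x_f^*)=0$ and $L\Gamma\ge\|H(y)\|\ge\zeta v/2$. □

### A.2 Proof of Theorem 4.2

**Upper bound.** Let $V_t=\nabla_z\hat\ell(u_t,z_t)$. By (B.1) below, $\|V_t\|_2\lesssim1$. We have
$$\widehat H_a-\widetilde H_a=\frac1m\sum_t\big(W_t-\partial_af_i(u_t)\big)^\top V_t.\tag{A.4}$$
Given the past and steps (i) and (ii), the summands are independent. With $\delta=m^{-1/2}$, Lemma 3.1 shows that the $t$-th summand has

- mean at most $\sqrt p\,(\omega(\delta)+\delta)\|V_t\|$ in absolute value, and
- variance at most $m\,\omega(\delta)^2(pB^2+\sigma^2)\|V_t\|^2$.

Together with Lemma 4.3, this gives $\|\widehat H^k-H(x^k)\|_2\lesssim\omega(m^{-1/2})+m^{-1/2}$. For $m\le T$, (2.2) bounds the right side by $\sqrt{T/m}\,(\omega(T^{-1/2})+T^{-1/2})$. Now apply Lemma 4.1.

**Lower bound.** Choose $f\in\mathcal F$, $\bar x$ and $a$ with $\|f\|_{\mathcal U}\le T^{-1/2}$ and $|\partial_af(\bar x)|\ge\omega(T^{-1/2})/2$. By (A.2), the divergence is at most $1/(2\sigma^2)$. Lemma A.1 and (A.3) finish the proof. □

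### A.3 Proof of Theorem 4.5

The unit ball consists of the functions
$$f(x)=\mathbb E\big[g_1(\xi)\cos\langle\xi,x\rangle+g_2(\xi)\sin\langle\xi,x\rangle\big],\qquad\mathbb E(g_1^2+g_2^2)\le1.$$

**Lower bound.** Assume $M_T>0$, and choose $a$ with $v^2:=T^{-1}\mathbb E\max_t\xi_{t,a}^2\ge M_T/(dT)$. Let $\pi(\xi)$ be the probability, given $\xi_1=\xi$, that index $1$ maximizes $\xi_{t,a}^2$, with ties broken uniformly. Then $0\le\pi\le1$, $\mathbb E\pi=1/T$ and $\mathbb E[\pi\xi_a^2]=v^2$.

The function $f(x)=v^{-1}\mathbb E[\pi(\xi)\,\xi_a\sin\langle\xi,x-x^\circ\rangle]$ lies in the unit ball. Cauchy–Schwarz gives $|f|\le T^{-1/2}$, while $\partial_af(x^\circ)=v$.

**Upper bound.** The operator $D_h$ multiplies $e^{\mathrm i\langle\xi,x\rangle}$ by $\mathrm i\,d_h(\xi_a)$, where $d_h(y)=h^{-1}\sum_{k<N}\gamma_k\sin^{2k+1}(hy)$. The full series equals $y$ when $|hy|\le1/2$, and $|d_h(y)|\le\pi|y|/2$ for all $y$. Therefore
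$$|d_h(y)-y|\le\begin{cases}2\cdot4^{-N}|y|,&|hy|\le1/2,\\3|y|,&\text{otherwise.}\end{cases}\tag{A.5}$$

Take $N=\lceil\log_2T\rceil$, $\Omega=\max\{\sqrt{2M_T},N/\rho\}$ and $h=1/(2\Omega)$. For $x\in\mathcal X$, the nodes of $D_h$ lie in $\mathcal U$. If $f\in\mathcal F$ and $\|f\|_{\mathcal U}\le T^{-1/2}$, then
$$|\partial_af(x)|\le4\Omega T^{-1/2}+\mathcal O(4^{-N})+3\big(\mathbb E[\|\xi\|^2;\|\xi\|>\Omega]\big)^{1/2}.$$
By Markov's inequality, $\max_{t\le T}\|\xi_t\|\le\Omega$ with probability at least $1/2$. Summing over the disjoint events that exactly one $\|\xi_t\|$ exceeds $\Omega$ gives $M_T\ge\frac T2\mathbb E[\|\xi\|^2;\|\xi\|>\Omega]$. Substituting this proves the claim. □

### A.4 Proof of Theorem 4.6

Condition on the past. The vector $W$ is independent of steps (i) and (ii), so (A.4) and Lemma 4.3 give
$$\|\widehat H_a-H_a(x^k)\|_2\lesssim m^{-1/2}+\|W-\partial_af_i(x)\|_2+\sup_{|t|\le r}\|\partial_af_i(x+te_a)-\partial_af_i(x)\|.\tag{A.6}$$

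Let $f\in\bar{\mathcal F}$ be a coordinate of $f_i$, and recall that $\delta=\sqrt{N/m}$. For $|t|\le r$, the function $(f(\cdot+te_a)-f)/2$ belongs to $\bar{\mathcal F}$ and is bounded by $Br/2$. The last term of (A.6) is therefore $\mathcal O(\omega(\delta))$.

For the middle term we may assume that $m$ exceeds a large constant. For smaller $m$, Lemma 4.8 with $j^*=N$ bounds it by a constant.

Let $j^*\in\{0,\dots,N\}$ be the least index such that $Q(h_j)\le\sigma\delta/2$ for all $j^*\le j<N$. We check the three quantities in Lemma 4.8.

- **Increments.** For $j>j^*$, Lemma 4.7(c) gives $|\Delta_j|\le\theta_j/2+\mathcal O(4^{-N})\le\theta_j$.
- **Bias.** Since $Q(h_N)\lesssim h_N\lesssim\delta$, we have $Q(h_j)\lesssim\delta$ for all $j\ge j^*$. Lemma 4.7(b) gives $b\lesssim\omega(\delta)+4^{-N}$.
- **Noise.** If $j^*\ge1$, then $Q:=Q(h_{j^*-1})>\sigma\delta/2$. Lemma 4.7(a) and (2.2) give $1/h_{j^*}\lesssim\omega(Q)/Q\lesssim\omega(\delta)/\delta$. Thus $\theta_{j^*}\lesssim\omega(\delta)$.

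It follows that
$$\|\widehat H^k-H(x^k)\|_2\lesssim\omega(\delta)+N/\sqrt m.\tag{A.7}$$
For $m\le T$, the right side is $\lesssim\sqrt{T/m}\,(\omega(\delta_T)+T^{-1/2}\log T)$ by (2.2). Apply Lemma 4.1. □

### A.5 Proof of Theorem 4.9

**(a)** Assume $\omega(\delta_T)>0$ and put $t^2=\min\{1,\vartheta\sigma^2/2\}$. By (2.2) and Lemma A.1, there is $f\in\mathcal F$ with $\|f\|_{\mathcal U}\le t\delta_T$ and $\Gamma\gtrsim t\,\omega(\delta_T)$.

Markov's inequality gives $\mathbb P_0(\mathcal A)\lesssim T^{-\vartheta}/\vartheta$. By data processing and (A.2),
$$\mathbb P_f(\mathcal A)\log\frac1{\mathbb P_0(\mathcal A)}-\log2\le\mathrm{KL}(\mathbb P_f\|\mathbb P_0)\le\frac\vartheta4\log T.$$
Hence $\mathbb P_f(\mathcal A)\le1/2$ for large $T$, and the risk at $f$ is at least $\Gamma^2/8$.

**(b)** Let $h=T^{-1/4}$ and $w=T^{-1/(d+4)}$. Choose $M\gtrsim w^{-d}$ disjoint balls $\mathbb B(v_k,w)\subset\mathcal X$ that avoid $\mathbb B(x^\circ,h)$. Fix a smooth function $\psi$ supported in the unit ball, with $\psi(0)\ne0$, $\partial_1\psi(0)\ne0$ and sufficiently small $C^2$ norm. Define
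$$\psi_k(x)=h^2\psi\Big(\frac{x-x^\circ}h\Big)+w^2\psi\Big(\frac{x-v_k}w\Big),\qquad\mathcal F_k=\{t\psi_k:|t|\le1\}.$$
The set $\mathcal F_k$ is a smooth model and is the unit ball for the kernel $\psi_k\otimes\psi_k$. Its modulus is $\mathcal O(\delta/w)$, so Theorem 4.2 gives $\mathcal R_T(\mathcal F_k)\lesssim1/(Tw^2)=T^{-(d+2)/(d+4)}$.

Now take an algorithm that is not told $k$, and use (A.1) with $y=x^\circ$ and $a=1$. Under the zero response, some ball $\mathbb B(v_k,w)$ is visited at most $T/M$ times in expectation. For $f=\psi_k$, (A.2) gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_f)\lesssim Th^4+Tw^4/M\lesssim1.$$
Lemma A.1 with $\bar x=x^\circ$ gives $\Gamma\gtrsim h$. Both games lie in $\mathcal G(\mathcal F_k)$, so (A.3) concludes the proof. □

### A.6 Proof of Theorem 4.10

**Upper bound.** The equilibrium is $y=H^{-1}(c)$. Since $H$ is bi-Lipschitz with constants $\tau$ and $L$, the law of $y$ has density at most $(L/\tau)^d/\operatorname{vol}(\mathcal X)$. By (2.1), $\|c\|\lesssim1$, so the modified games satisfy Assumption 2.1 with a larger $G$.

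Fix a coordinate $f$ of a response, a direction $a$, and a large budget $m$. Let $j_0$ be the first level with $h_{j_0}\le\delta^{1/s}$. Then $\bar h:=h_{j_0}\asymp\delta^{1/s}$.

*Step 1: local roughness.* Let $\beta_j$ be the part of $D_{h_j}f-\partial_af$ with frequencies $|\xi_a|>1/(2h_j)$. Since $\int\|\xi\||\hat f(\xi)|\,d\xi\lesssim1$, (A.5) shows that the remaining part is $\mathcal O(4^{-N})$ uniformly.

Fix $s'\in(d/2,s-1)$. The Sobolev embedding on unit balls, integrated over the center and rescaled, states that
$$\int\sup_{\mathbb B(y,h)}|g|^2\,dy\lesssim\int(1+h^2\|\xi\|^2)^{s'}|\hat g(\xi)|^2\,d\xi .$$
Define
$$J(y)^2=\sum_{j=j_0}^Nh_j^{2-2\nu}\sup_{\mathbb B(y,\bar h)}|\beta_j|^2 .$$
Cover $\mathbb B(y,\bar h)$ by $\mathcal O((\bar h/h_j)^d)$ balls of radius $h_j$, and use (A.5). This gives
$$\int J^2\,dy\lesssim\bar h^d\int\|\xi\|^{2s'+2}|\hat f(\xi)|^2\sum_{j:\,h_j\|\xi\|>1/2}h_j^{-2(s-1-s')}\,d\xi\lesssim\bar h^d,\tag{A.8}$$
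because the geometric sum is $\mathcal O(\|\xi\|^{2(s-1-s')})$.

*Step 2: iterates near the equilibrium.* Condition on $c$ and the past, and suppose that $\|x^k-y\|\le\bar h/2$. Then $x\in\mathbb B(y,\bar h)$, so $|\beta_j(x)|\le J(y)h_j^{\nu-1}$ for $j\ge j_0$.

Let $j^*$ be the first $j\ge j_0$ with $J(y)h_j^\nu\le\sigma\delta$, or $N$ if there is none. For $j>j^*$,
$$|\Delta_j|\le2J(y)h_{j-1}^{\nu-1}+\mathcal O(4^{-N})\le\theta_j .$$
The choice of $j^*$ also gives
$$h_{j^*}^{-1}\lesssim\bar h^{-1}+(J(y)/\delta)^{1/\nu},\qquad b\lesssim\theta_{j^*}+J(y)/m,$$
where the last term covers the case $j^*=N$.

Since $\nu>2$, the last term of (A.6) is $\mathcal O(m^{-1/2})$. By Lemma 4.8, the conditional root mean squared gradient error is at most a constant times the sum, over the finitely many pairs $(f,a)$, of
$$\delta^{1-1/s}+J(y)^{1/\nu}\delta^{1-1/\nu}+J(y)/m .$$
By (A.8) and Jensen's inequality, the $L^2$ norm of this expression over $y$ is $\lesssim\delta^{1-1/s}+\bar h^{d/(2\nu)}\delta^{1-1/\nu}\asymp\delta^{1-1/s}$.

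*Step 3: other iterates.* Theorem 4.5 gives $\omega(\delta)\lesssim\delta^{1-1/\nu}$. If $\|x^k-y\|>\bar h/2$, then (A.7) bounds the conditional error by
$$\mathcal O(\delta^{1-1/\nu})\le\mathcal O(\delta^{1-1/\nu-1/s})\,\|x^k-y\|.$$
Since $1/\nu+1/s<1$, the coefficient is at most $\kappa$ for large $m$.

Averaging over $c$ and the past yields
$$\|\widehat H^k-(H(x^k)-c)\|_2\le\mathcal O(\delta^{1-1/s})+\kappa\|x^k-y\|_2 .$$
By (A.7), this also holds for bounded $m$. Lemma 4.1, with expectations that include $c$, proves the upper bound.

**Lower bound.** Use (A.1) with center $x^\circ$ and $a=1$. Let $h=T^{-1/(2s)}$ and
$$f(x)=T^{-1/2}\chi(x)\sin(\langle e_1,x\rangle/h),$$
where $\chi$ is smooth, compactly supported, and equal to a positive constant on $\mathcal X$. After scaling $\chi$ by a fixed small factor, $f\in\mathcal F$ for all $T$.

Let $T$ be large and $\|c\|\le\tau r_0/2$. Under both responses $0$ and $f$, strong monotonicity gives $\|x^*(c)-x^\circ\|\le\|H(x^\circ)-c\|/\tau<r_0$. Both equilibria are thus interior, and their distance is at least $\zeta|\partial_1f(x^\circ+c/\lambda)|/L$. On this ball, $c$ has density $\gtrsim1$ in both games.

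By (A.2), the divergence is at most $1/(2\sigma^2)$ for each $c$. Integrating (A.3) over the ball shows that the two typical risks sum to $\gtrsim1/(Th^2)=T^{-1+1/s}$. □

## B Proofs of Auxiliary Lemmas

### B.1 Proof of Lemma 3.1

Give $V=\operatorname{span}\mathcal F$ the norm $\|\cdot\|_{\mathcal F}$ whose unit ball is $\mathcal F$. Give $V\times C(\mathcal U)$ the norm $\max\{\|f\|_{\mathcal F},\|g\|_{\mathcal U}/\delta\}$. On the diagonal, the functional $(f,f)\mapsto\partial_af(u)$ has norm at most $\omega(\delta)$.

By the Hahn–Banach and Riesz theorems, it extends to $(f,g)\mapsto\Lambda(f)+\int g\,d\mu$ with $\|\Lambda\|+\delta\|\mu\|\le\omega(\delta)$. Since $\Lambda(f)=\partial_af(u)-\int f\,d\mu$, this is the claim. □

### B.2 Proof of Lemma 4.1

The map $x\mapsto\operatorname{proj}_{\mathcal X}(x-\eta H(x))$ fixes $x^*$ and is a $q_0$-contraction. Hence $E_k=\|x^k-x^*\|_2$ satisfies
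$$E_{k+1}\le qE_k+\eta\varepsilon\sqrt{T/m_k}.$$
If exactly $K$ epochs are complete by round $T$, then $T\lesssim\sum_{k\le K}m_k\lesssim q^{-K}$. Therefore
$$E_K\lesssim q^K+\varepsilon\sum_{k<K}q^{(K-k)/2}\lesssim1/T+\varepsilon.\qquad\square$$

### B.3 Proof of Lemma 4.3

**The surrogate.** Condition on the past, and let $P$ be the law of a probe. Expanding the update in step (i) gives
$$\|g_i-g^t\|_{\mathcal B}^2\le\|g_i-g^{t-1}\|_{\mathcal B}^2-B^{-2}(g_i-g^{t-1})(w_t)^2 .$$
Sum over $t$ and use convexity. The residual $\tilde g=\ell_i-\hat\ell$ then satisfies
$$\|\tilde g\|_{\mathcal B}\le B,\qquad\mathbb E\|\tilde g\|_{L^2(P)}^2\le B^4/m.$$
In particular $\|\nabla\tilde g\|_\infty\le B^2$, so (2.1) gives
$$\mathbb E\big[\|\nabla_{x_i,z}\hat\ell(u_t,z_t)\|^2\,\big|\,\hat\ell,u_t\big]\le2G^2+2B^4.\tag{B.1}$$

**Bias.** Condition also on $\hat\ell$, and put $\mathcal E(u)=\mathbb E\,\tilde g(u,f_i(u)+\epsilon_i)$. The gradient of $\tilde g$ is bounded, so we may differentiate under this expectation.

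By (2.1), the first two terms of a summand of $\widetilde H_a$ have total mean $\mathbb E[H_a(u_t)-\partial_a\mathcal E(u_t)]$. The third term has mean
$$\frac{\mathcal E(x+re_a)-\mathcal E(x-re_a)}{2r}=\mathbb E\,\partial_a\mathcal E(u_t).$$
The summand therefore has mean $\mathbb EH_a(u_t)$, which is within $L(r_0+r_1)m^{-1/2}$ of $H_a(x^k)$.

**Variance.** Given $\hat\ell$, the $m$ summands are independent. By (B.1), each has second moment $\lesssim1+r^{-2}\|\tilde g\|^2_{L^2(P)}$. The expectation of this bound is at most $1+B^4/r_0^2$, so the variance contributes $\mathcal O(1/m)$. □

### B.4 Proof of Lemma 4.7

By translation invariance, the bounds of Definition 2.3 hold on all of $\mathbb R^d$. For the same reason, every $g\in\bar{\mathcal F}$ satisfies $\|\partial_ag\|_\infty\le\omega(\|g\|_\infty)$.

Approximating the integral by finite sums shows that $S_hf\in\|\varphi\|_1\bar{\mathcal F}$. Hence $g=f-S_hf$ lies in $(1+\|\varphi\|_1)\bar{\mathcal F}$, and
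$$\|\partial_a(f-S_hf)\|_\infty\lesssim\omega(Q(h)).\tag{B.2}$$

**(a)** Since $\int\varphi=1$, every bounded $C^1$ function $v$ satisfies $\|v-S_hv\|_\infty\lesssim h\|\partial_av\|_\infty$. Taking $v=f$ gives $Q(h)\lesssim h$.

The Fourier supports give $S_{2h}S_h=S_{2h}$, so $S_{2h}g=0$. We obtain Bohr's inequality,
$$\|g\|_\infty=\|g-S_{2h}g\|_\infty\lesssim h\|\partial_ag\|_\infty .$$
Combine this with (B.2) and take the supremum over $f$.

**(b) and (c)** Let $h'\ge h$. The convolution kernel of $S_{h'}$ has its spectrum in $|h\xi_a|\le1/2$, where $\arcsin(\sin h\xi_a)=h\xi_a$. Hence the untruncated series (3.2), which converges absolutely, acts on $S_{h'}f$ as $\partial_a$.

Bernstein's inequality for functions with spectrum in $[-\frac12,\frac12]$ gives $\|\varphi^{(2k)}\|_1\le4^{-k}\|\varphi\|_1$. Also $\|A_hv\|_\infty\le h\|\partial_av\|_\infty$. Therefore
$$\|(D_h-\partial_a)S_{h'}f\|_\infty\le\sum_{k\ge N}\gamma_kh^{2k}\|\partial_a^{2k}S_{h'}\partial_af\|_\infty\le\frac\pi2\,4^{-N}\|\varphi\|_1B.\tag{B.3}$$

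For (b), write $f=S_hf+g$. Use (B.3), (B.2), the bound $\|D_hg\|_\infty\le2Q(h)/h$, and part (a).

For (c), write $f=S_{2h}f+(f-S_{2h}f)$. Apply (B.3) with $h'=2h$ to both $D_h$ and $D_{2h}$. On the second part, use that the weights of $D_h-D_{2h}$ have absolute sum at most $3/h$. □

### B.5 Proof of Lemma 4.8

**The walk rarely stops above $j^*$.** At a level $j>j^*$, Chebyshev's inequality bounds the conditional probability of an alarm by $1/36$.

The number of quiet steps minus the number of alarms equals the number of descents minus the counter, so it is at most $N$. If $\hat\jmath>j^*$, then all $3N$ steps were taken above $j^*$, and at least $N$ of them were alarms. Thus
$$\mathbb P(\hat\jmath>j^*)\le\binom{3N}N36^{-N}\le4^{-N}.\tag{B.4}$$

**The walk rarely passes a large increment.** Suppose that $|\Delta_j|\ge14\theta_j$. By Chebyshev's inequality, a step at level $j$ is quiet with probability $\pi_j\le4\theta_j^2/\Delta_j^2\le1/49$.

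The counter is zero on arrival at level $j$. Leaving the level requires a simple random walk with down-probability $\pi_j$ to reach $-1$, which happens with probability at most $\pi_j/(1-\pi_j)$. Consequently
$$\big\|\Delta_j\mathbf 1\{\hat\jmath<j\}\big\|_2\le14\theta_j.\tag{B.5}$$
This bound is immediate when $|\Delta_j|<14\theta_j$, so it holds for every $j\ge1$.

**Conclusion.** Telescoping gives
$$|D_{h_{\hat\jmath}}f(x)-\partial_af(x)|\le b+\sum_{j=1}^{j^*}|\Delta_j|\mathbf 1\{\hat\jmath<j\}.$$
The thresholds $\theta_j$ double with $j$. By (B.5), the right side has $L^2$ norm at most $b+28\theta_{j^*}\mathbf 1\{j^*\ge1\}$.

By (B.4), the final measurement has expected variance at most
$$\frac{4\sigma^2}m\big(h_{j^*}^{-2}+4^{-N}h_N^{-2}\big)=\frac{4\sigma^2}m\big(h_{j^*}^{-2}+h_0^{-2}\big)\lesssim\theta_{j^*}^2\mathbf 1\{j^*\ge1\}+\frac{N^2}m .$$
Adding the two contributions proves the lemma. □
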